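# Convergence Rates for Empirical Bayes Two-Action Problems in Exponential Families Without a Margin Condition

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Johns and Van Ryzin [10] studied how fast the risk of an empirical Bayes test approaches the Bayes risk, at a fixed unknown prior, in a continuous exponential family. The Bayes test is determined by the sign of a function $\alpha$. From moment assumptions they obtained rates $O(n^{-\beta})$ with $\beta<\frac12$. To go further they assumed that weighted integrals of $|\alpha|^{-\gamma}$ are finite, which permits exponents approaching $(1+\gamma)/2$. In the later language of classification [1], this is a margin condition. They checked it for conjugate priors in two examples, observed that general results beyond $\frac12$ were difficult to obtain, and named two-tail tests and polynomial losses as further applications.

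For such losses the condition can fail for any given $\gamma>0$. We show that it can be dispensed with. The results concern continuous exponential families of any dimension $d$, with a known carrier that is locally bounded above and below, and priors with finite expected loss.

(i) Let the loss be an exponential polynomial as in (4) below, which covers all the losses just mentioned. A single procedure has regret $O(n^{-1}(\log n)^C)$ on each compact subset of the sample space, at **every** prior. The total regret obeys the same bound if the Bayes boundary is compact, and at every prior if $d=1$ (Theorem 3 and its corollaries). The constants, including $C$, depend on the prior and the set.

(ii) For an arbitrary loss the same statements on compact sets and compact boundaries hold with the rate $\epsilon_n^2(\log 1/\epsilon_n)^C$, where $\epsilon_n$ is the accuracy of a preliminary estimator (Theorem 2).

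(iii) For the losses in (i), the margin condition governs local uniformity. If $\kappa$ is the critical value of $\gamma$ on a cube, the minimax regret on that cube over an $n^{-1/2}$-neighborhood of the prior is $n^{-(1+\kappa)/2}$ up to logarithms. The procedure in (i) attains this rate too (Theorem 4).

(iv) Compactness of the boundary cannot be dropped when $d\ge2$. Take the normal family and a loss that is a polynomial of degree $m$ in one coordinate, with $m$ distinct real zeros. The critical exponent for the total regret is $(m+1)/(2m)$ over priors of bounded support, and $\frac12$ over priors with all moments finite (Theorem 5). Thus the barrier met in [10] is real as soon as there is a nuisance parameter.

The main step is a deterministic result, Theorem 1. From any uniform $\epsilon$-approximation of a real analytic function on a cube, one fixed rule recovers its sign outside a set of volume $\epsilon^{1-o(1)}$, however singular the zero set is. This also gives excess risk $O(n^{-1}(\log n)^C)$ in classification on a cube, for every analytic regression function, when the design density is bounded above and below.

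Earlier improvements on [10] mostly concern one parameter and linear loss. There the posterior mean is increasing, so the Bayes boundary is at most one simple zero; see van Houwelingen [19], Stijnen [18], Karunamuni and Yang [12], and Gupta and Li [7]. For a normal mean, Liang [13] and Pensky [15] reach $n^{-1}(\log n)^{3/2}$, and we do not improve that logarithm. Two-tail tests go back to Samuel [16], and rates for them under conditions on the prior are given by Singh and Wei [17]. For Gaussian selection within parametrized classes of rules, Chen et al. [5] obtain $n^{-1/2}$ up to logarithms, and faster rates under further assumptions. Rates at each fixed distribution are called universal rates in learning theory [2], [8].

Several ideas in the proof have earlier sources. Kahan [11] observed that multiple roots are well conditioned under perturbations that preserve multiplicities; see also Zeng [21]. The induction on dimension is modeled on Zariski equisingularity, for which see Parusiński and Păunescu [14]. That theory compares members of a finite-dimensional analytic family, whereas we must compare arbitrary pairs in an infinite-dimensional space. Choosing the first model on a countable list that fits the data is a device used by Cover [6].

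Section 2 defines the procedure, Section 3 contains the lemmas, and Section 4 proves Theorem 1. The rate theorems are in Section 5, examples in Section 6, and result (iv) in Section 7.

We now fix the model. Let $D\subset\mathbb R^d$ be open and convex. Let $h\ge0$ be measurable and zero outside $D$, with $h$ and $1/h$ bounded on compact subsets of $D$. For $\theta$ in the natural parameter space, the observation has density

$$f_\theta(x)=e^{\theta\cdot x-\psi(\theta)}h(x).\tag{1}$$

Action $i$ has loss $L_i(\theta)$, and $\ell=L_1-L_2$. Every prior $G$ is assumed to satisfy $\int|\ell|\,dG<\infty$. Put

$$\xi(x)=\int e^{\theta\cdot x-\psi(\theta)}\,dG(\theta),\qquad A(x)=\int \ell(\theta)e^{\theta\cdot x-\psi(\theta)}\,dG(\theta).\tag{2}$$

The marginal density is $f=h\xi$, and a Bayes rule takes action 1 where $\alpha=hA$ is nonpositive. The *Bayes boundary* is $\{x\in D:A(x)=0\}$.

A procedure takes action 1 with probability $\delta_n(x)=\delta_n(X_1,\dots,X_n;x)$, where the $X_i$ are independent with density $f$. Its regret on a set $K$ is

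$$R_n(G,K)=E\int_K\{\alpha^+\delta_n+\alpha^-(1-\delta_n)\}\,dx.\tag{3}$$

The total regret $R_n(G)=R_n(G,D)$ is the quantity $r_n-r^*(G)$ of [10].

We call the loss an *exponential polynomial* if it is a finite sum

$$\ell(\theta)=\sum_l p_l(\theta)e^{s_l\cdot\theta},\qquad s_l\in\mathbb R^d,\quad D+s_l\subset D,\tag{4}$$

with real polynomials $p_l$ of degree at most $m$. Cases I and II of [10] are $\ell=b(-\theta-c)$ and $\ell=b(e^\theta-c)$.

## 2. The empirical Bayes procedure

The procedure has three parts: a preliminary estimate of $A$, a correction of that estimate, and a rule for the tails. We write $\|\cdot\|_K$ for the supremum norm on $K$. Cubes are closed, and "analytic on $Q$" means real analytic on a neighborhood of $Q$.

*The preliminary estimate.* Write $D$ as a union of cubes $Q_1,Q_2,\dots$ with disjoint interiors, each compact subset of $D$ meeting only finitely many. Suppose given constants $\epsilon_n\to0$ and $J_n\to\infty$, and statistics $A_{nj}$ with values in $C(Q_j)$. Let

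$$\Omega_n=\{\|A_{nj}-A\|_{Q_j}\le\epsilon_n\text{ for all }j\le J_n\}.$$

What we shall need is

$$\Pr(\Omega_n^c)=O(\epsilon_n^2).\tag{5}$$

Each $A_{nj}$ is taken to have countable range, which can be arranged by rounding and doubling $\epsilon_n$. All the choices below are then measurable.

*The correction.* For each cube $Q$, Lemma 5 provides closed sets $\mathcal C_{ik}\subset C(Q)$, $i,k\ge1$. Roughly speaking, the members of one such set have singularities of the same type. Given $g\in C(Q)$ and $\epsilon>0$, let $\mathcal B_0=\{b:\|b-g\|_Q\le\epsilon\}$. For $1\le i\le1/\epsilon$ put

$$\mathcal B_i=\mathcal B_{i-1}\cap\mathcal C_{ik},\tag{6}$$

with the least $k$ for which this is nonempty. If there is no such $k$, put $\mathcal B_i=\mathcal B_{i-1}$. Let $S_Q(g,\epsilon)$ be any member of the last of these sets.

*The tails.* Fix increasing nonempty compact convex sets $K_i\subset D$ such that each compact subset of $D$ lies in one of them. Each $D\setminus K_i$ has at most two components. Call a point $x\in Q_j$, $j\le J_n$, *positive* if $A_{nj}(x)>\epsilon_n$ and *negative* if $A_{nj}(x)<-\epsilon_n$. Let $\hat\imath$ be the least $i$ such that no component of $D\setminus K_i$ contains points of both kinds.

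The procedure $\delta_n^*$ takes action 2 in the following two cases, and action 1 otherwise:

- $x\in K_{\hat\imath}\cap Q_j$ for some $j\le J_n$, and $S_{Q_j}(A_{nj},\epsilon_n)(x)>0$;
- $x$ lies in a component of $D\setminus K_{\hat\imath}$ that contains a positive point.

## 3. Some lemmas

The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1.** *The functions $\xi$ and $A$ are holomorphic on $D+i\mathbb R^d$ and may be differentiated under the integral sign. For compact $K\subset D$ there is $C_K$, independent of $G$, such that $|\xi|\le C_K$ and $|A|\le C_K\int|\ell|\,dG$ on $K+i\mathbb R^d$.*

PROOF. Integrate (1) over a ball of small fixed radius centered at $x\in K$. Jensen's inequality gives $1\ge c\,e^{\theta\cdot x-\psi(\theta)}$, with $c$ independent of $\theta$ and $x$. All the assertions follow from this bound. ∎

**Lemma 2.** *For the loss (4), let $\epsilon_n=n^{-1/2}(\log n)^{4d+4m+2}$. There are $J_n\to\infty$ and statistics $A_{nj}$ such that $\Pr(\Omega_n^c)\le n^{1-\log n}$ for every prior and every $n\ge2$.*

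PROOF. Fix a cube $Q\subset D$, let $\phi_k$ be its orthonormal product Legendre basis, and put $N=\lceil\log^2n\rceil$. By Lemma 1 the coefficients $c_k=\int_Q\phi_k\xi$ satisfy $|c_k|\le Ce^{-c|k|}$, uniformly in $G$. Markov's inequality for polynomials gives $\|\partial^u\phi_k\|_Q\le C(1+|k|)^{d/2+2|u|}$.

For $k\in\{0,\dots,N\}^d$, estimate $c_k$ by the unbiased statistic

$$n^{-1}\sum_i1_Q(X_i)\phi_k(X_i)/h(X_i),$$

rounded to a multiple of $1/n$. The summands are bounded by $CN^{d/2}$. By Hoeffding's inequality, all the errors are at most $CN^{d/2}n^{-1/2}\log n$, except with probability $2(N+1)^dn^{-2\log n}$. The resulting polynomial then approximates $\xi$ and its derivatives of order at most $m$, uniformly on $Q$, within

$$CN^{2d+2m}n^{-1/2}\log n+Ce^{-cN}=o(\epsilon_n).$$

Since $A(x)=\sum_lp_l(\partial)\xi(x+s_l)$, we obtain $A_{nj}$ by applying this to the cubes $Q_j+s_l$. There is $n_j$, independent of $G$, such that $\Pr(\|A_{nj}-A\|_{Q_j}>\epsilon_n)\le n^{-\log n}$ for $n\ge n_j$. Let $J_n$ be the largest $J\le n$ with $n_1,\dots,n_J\le n$. ∎

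For complex numbers $a,b$, define the truncated relative error

$$\rho(a,b)=\min\{1,|b-a|/|a|\},$$

with $\rho(0,0)=0$ and $\rho(0,b)=1$ for $b\ne0$. This function is lower semicontinuous, and

$$\rho(aa',bb')\le2\rho(a,b)+2\rho(a',b').\tag{7}$$

The zeros of a polynomial are only Hölder continuous in its coefficients. The next lemma shows that they are Lipschitz continuous with respect to *relative* errors in finitely many polynomials in the coefficients. For $P$ monic of degree $m\ge1$, with zeros $r_1,\dots,r_m$, put

$$v_P(r)=(r,P'(r),\dots,P^{(m-1)}(r)),\qquad F_P(z,t)=\prod_{i=1}^m\{z+v_P(r_i)\cdot t\}.$$

Here $t=(t_0,\dots,t_{m-1})\in\mathbb C^m$ and the dot product is bilinear. The coefficients of $F_P$ are symmetric in the $r_i$, so they are polynomials $q_1(P),\dots,q_M(P)$ in the coefficients of $P$.

**Lemma 3.** *Let $P,\tilde P$ be monic of degree $m$, with zeros in the closed unit disc, and let $\eta=\max_l\rho(q_l(P),q_l(\tilde P))$. Their zeros can be paired so that paired zeros differ by at most $C\eta$, where $C$ depends only on $m$.*

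PROOF. All constants depend only on $m$, and we may assume that $\eta$ is small. Vectors carry the maximum norm.

*Step 1: distinct zeros are separated by derivatives.* We first prove a quantitative complex analogue of Thom's lemma. There is $c_0\in(0,1]$ such that, for distinct zeros $r,r'$ of $P$,

$$|P^{(k)}(r')-P^{(k)}(r)|>c_0|P^{(k)}(r)|\quad\text{for some }1\le k<m.\tag{8}$$

Put $p(y)=P(r+(r'-r)y)$, so that $p(0)=p(1)=0$. If (8) fails, each coefficient of $p(y+1)-p(y)$ has modulus at most $c_0$ times that of the corresponding coefficient of $p$. But the linear map $p\mapsto p(\cdot+1)-p$ is injective on polynomials of degree at most $m$ that vanish at $0$. This is a contradiction for small $c_0$.

*Step 2: rescaling.* Fix a zero $r$ of $P$, of multiplicity $s$. The coefficients of $F_{\tilde P}$ differ from those of $F_P$ by relative errors at most $\eta$, and rescaling the variables $t_k$ preserves this. For $k\ge1$, multiply the $k$th coordinate of every vector $v_P(r_i)$ and $v_{\tilde P}(\tilde r_i)$ by $1/P^{(k)}(r)$ if $P^{(k)}(r)\neq0$. If $P^{(k)}(r)=0$, call the coordinate *exceptional* and multiply it by a large number $\Lambda$. Choose $\Lambda$ so that all nonzero exceptional entries have modulus greater than 2. No constant below depends on $\Lambda$.

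Let $v_i,\tilde v_i$ be the rescaled vectors, and let $v$ be the one belonging to $r$. Put $u_i=v_i-v$ and $\tilde u_i=\tilde v_i-v$. Then $\|v\|\le1$, and (8) gives $\|u_i\|\ge c_0$ whenever $r_i\ne r$. Replacing $z$ by $z-v\cdot t$ turns the two rescaled products into

$$\Phi=z^s\prod_{r_i\ne r}(z+u_i\cdot t),\qquad\tilde\Phi=\prod_i(z+\tilde u_i\cdot t).$$

For $|z|\le1$ and $\|t\|\le2$, comparison of coefficients before this substitution gives

$$|\tilde\Phi-\Phi|\le C\eta\prod_i(1+\|v_i\|)\le C\eta\prod_{r_i\ne r}\|u_i\|.\tag{9}$$

*Step 3: isolating a factor.* If $t$ is uniform on the unit polydisc, then $\Pr(|u_i\cdot t|<\|u_i\|/m)\le m^{-2}$. There are fewer than $m$ nonzero $u_i$. So some $t^0$ in the polydisc satisfies $|u_i\cdot t^0|\ge\|u_i\|/m$ for all $i$.

Put $\sigma=c_0/(4m^2)$. For $|z|\le\sigma$, $\|t-t^0\|\le\sigma$ and $r_i\ne r$, we have $|z+u_i\cdot t|\ge\|u_i\|/(2m)$. Hence (9) gives $|\tilde\Phi/\Phi-1|\le C\eta<\frac12$ on $|z|=\sigma$. By Rouché's theorem, $\tilde\Phi(\cdot,t)$ has exactly $s$ zeros inside this circle and none on it. By continuity, the set $I$ of their indices does not depend on $t$. Their sum is

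$$-\sum_{i\in I}\tilde u_i\cdot t=-\frac1{2\pi i}\oint_{|z|=\sigma}\log(\tilde\Phi/\Phi)\,dz=O(\eta).$$

Also $|\tilde u_i\cdot t|<\sigma$ for $i\in I$. Subtracting the values at $t^0$ and varying $t$, we find

$$\|\tilde u_i\|\le2\quad(i\in I),\qquad\Big\|\sum_{i\in I}\tilde u_i\Big\|\le C\eta.\tag{10}$$

*Step 4: pairing.* By (10) and the choice of $\Lambda$, the exceptional entries of $\tilde v_i$ vanish for $i\in I$. Each such $\tilde r_i$ therefore has multiplicity at least $s$. Equal zeros belong to $I$ together, and $|I|=s$. So $I$ represents a single zero $\tilde r$, of multiplicity exactly $s$. Now (10) gives

$$|\tilde r-r|\le C\eta,\qquad|\tilde P^{(k)}(\tilde r)-P^{(k)}(r)|\le C\eta|P^{(k)}(r)|\quad(1\le k<m).$$

For small $\eta$, the second inequality and (8) prevent two distinct zeros of $P$ from having the same partner. Thus $r\mapsto\tilde r$ is injective and preserves multiplicities, and it is the required pairing. ∎

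Let $\mathcal H(V)$ denote the bounded holomorphic functions on a connected open set $V\subset\mathbb C^d$, and let $K\subset V\cap\mathbb R^d$ be compact. Call $\mathcal C\subset\mathcal H(V)$ *stable on $K$* if for each $0<\gamma<1$ there is $C$ such that

$$\int_K\rho(a(x),b(x))\,dx\le C\|a-b\|_V^\gamma\qquad(a,b\in\mathcal C).$$

**Lemma 4.** *$\mathcal H(V)$ is a countable union of sets that are stable on $K$.*

PROOF. We use induction on $d$. For $d=0$ the functions are numbers and integration is evaluation, so the sets $\{0\}$ and $\{|a|\ge1/k\}$ suffice. Let $d\ge1$. The zero function forms a stable set by itself.

A *box* is a product $W\times\Delta$ with closure in $V$, in coordinates $(w,y)$ given by an invertible rational matrix. Here $W\subset\mathbb C^{d-1}$ is an open polydisc and $\Delta$ is an open disc, with real rational centers and rational radii less than 1. Its *core* $K'\times K''$ consists of the real points of the closed concentric box with half the radii. For a box and integers $k,m$, let $\mathcal F$ be the set of all $a\in\mathcal H(V)$ such that

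$$\|a\|_V\le k,\qquad|a|\ge1/k\text{ on }W\times\partial\Delta,\qquad a(w,\cdot)\text{ has }m\text{ zeros in }\Delta\ \ (w\in W).$$

There are countably many such families.

Let $a\not\equiv0$ and $x\in K$. The lowest nonzero homogeneous term of the Taylor series at $x$ is nonzero at some rational vector. Taking that vector as the $y$-direction, we see that $a$ has isolated zeros on the $y$-line through $x$. Hence $a$ belongs to a family $\mathcal F$ whose core is a neighborhood of $x$ in $\mathbb R^d$. Finitely many such cores cover $K$. It therefore suffices to split each $\mathcal F$ into countably many sets stable on its core, since these sets have only countably many finite intersections.

Fix $\mathcal F$ and translate $\Delta$ so that it is centered at $0$. Write $a=U_aP_a$, where $P_a(w,\cdot)$ is the monic polynomial with the same zeros in $\Delta$ as $a(w,\cdot)$. Let $a,b\in\mathcal F$ and $\epsilon=\|a-b\|_V$. The power sums of the zeros are

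$$\frac1{2\pi i}\oint_{\partial\Delta}y^l\,\frac{\partial_ya}{a}\,dy.$$

By Cauchy's estimates and Newton's identities, the coefficients of $P_a$ lie in $\mathcal H(W)$ and differ from those of $P_b$ by at most $C\epsilon$. Since $\partial_ya$ is bounded, the zeros stay a fixed distance from $\partial\Delta$. So $U_b/U_a=1+O(\epsilon)$ on $W\times\partial\Delta$, and by the maximum principle also on $W\times\Delta$. This settles the case $m=0$.

For $m\ge1$, the functions $q_l(P_a)$ of Lemma 3 lie in $\mathcal H(W)$, and $\|q_l(P_a)-q_l(P_b)\|_W\le C\epsilon$. By induction, $\mathcal H(W)$ is a countable union of sets stable on $K'$. Split $\mathcal F$ according to the first of these sets containing $q_l(P_a)$, for each $l\le M$. For $a,b$ in the same piece, the function $\eta(w)=\max_l\rho(q_l(P_a)(w),q_l(P_b)(w))$ satisfies $\int_{K'}\eta\le C\epsilon^\gamma$.

By Lemma 3 and (7), for real $(w,y)$ in the core,

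$$\rho(a,b)\le C\epsilon+C\sum_{i=1}^m\min\Big\{1,\frac{\eta(w)}{|y-r_i(w)|}\Big\}\le C\epsilon+C\eta(w)^\gamma\sum_{i=1}^m|y-\operatorname{Re}r_i(w)|^{-\gamma}.$$

Integrate in $y$, and then in $w$ using Jensen's inequality. The result is at most $C\epsilon^{\gamma^2}$. Since $\gamma<1$ is arbitrary, the piece is stable on the core. ∎

**Lemma 5.** *For each cube $Q$ and each $i\ge1$, the analytic functions on $Q$ form a countable union of closed sets $\mathcal C_{ik}\subset C(Q)$ with the following properties. For distinct $a,b\in\mathcal C_{ik}$ with $\|a-b\|_Q\le\epsilon\le\frac13$,*

$$\int_Q\rho(a,b)\,dx\le C\epsilon^{i/(i+1)},\tag{11}$$

$$\|\partial^u(a-b)\|_Q\le C_u\,\epsilon\,(\log1/\epsilon)^{2|u|}\quad\text{for every multi-index }u.\tag{12}$$

*The constants may depend on $i$ and $k$.*

PROOF. Take $Q=[-1,1]^d$. Let $\mathcal E_R$ be the product of $d$ open ellipses with foci $\pm1$ and sum of semi-axes $R>1$. If $g$ is holomorphic with $|g|\le1$ on $\mathcal E_R$, Hadamard's three-circles theorem, applied in each variable after the substitution $x=(z+z^{-1})/2$, gives

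$$\|g\|_{\mathcal E_{R^\tau}}\le\|g\|_Q^{(1-\tau)^d}\qquad(0<\tau<1).\tag{13}$$

Let $\mathcal A_l$ consist of the functions that are real on $Q$, and holomorphic and bounded by $l$ on $\mathcal E_R$ with $R=1+1/l$. These sets exhaust the analytic functions, and they are closed in $C(Q)$ by Montel's theorem. The distance from $Q$ to $\partial\mathcal E_{R^\tau}$ is at least $c\tau^2$. So (13) with $\tau=1/\log(1/\epsilon)$ and Cauchy's estimates give (12) on $\mathcal A_l$.

Next fix $\tau$ with $(1-\tau)^d>i/(i+1)$. Intersect $\mathcal A_l$ with the stable sets given by Lemma 4 for $V=\mathcal E_{R^\tau}$ and $K=Q$. By (13), each intersection satisfies (11). By Fatou's lemma, so does its closure in $C(Q)$. Enumerate these closures over all $l$. ∎

The last lemma records two standard devices for lower bounds.

**Lemma 6.** *Fix any procedure.*

(a) *Let $G_1,G_2$ be priors with $\alpha_1\ge\eta>0$ and $\alpha_2\le-\eta$ on a set $B$, and with $\int(f_1f_2)^{1/2}\ge1-1/(2n)$. Then $R_n(G_1,B)+R_n(G_2,B)\ge\eta\operatorname{vol}(B)/8$.*

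(b) *Let $\mathcal G$ be a nonempty complete metric space of priors on which $f(x)$ and $\alpha(x)$ are continuous in $G$ for each $x$. Suppose that $\sup_n\sup_{G\in U}n^\beta R_n(G)=\infty$ for every nonempty open $U$. Then $R_n(G)$ is not $O(n^{-\beta})$ for some $G\in\mathcal G$.*

PROOF. In (a), the two laws of the sample have Hellinger affinity at least $\frac12$. The minimum of their densities therefore has integral at least $\frac18$. Hence $E_1\delta_n(x)+E_2(1-\delta_n(x))\ge\frac18$, and we integrate over $B$.

In (b), $R_n$ is lower semicontinuous by (3) and Fatou's lemma. The sets $\{G:\sup_nn^\beta R_n(G)\le k\}$ are thus closed with empty interior. By Baire's theorem they do not cover $\mathcal G$. ∎

## 4. Recovering the sign of an analytic function

We use Hironaka's resolution of singularities [9] in the following form. Let $a\not\equiv0$ be analytic on $Q$, and let $I=[0,1]^d$. There are finitely many analytic maps $\pi:I\to Q$, each one-to-one on the interior of $I$, whose images cover $Q$. For each of them there are multi-indices $k,j$ such that

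$$|a\circ\pi(z)|\asymp z^k,\qquad|\det\pi'(z)|\asymp z^j\qquad(z\in I).\tag{14}$$

This follows by resolving simultaneously $a$ and the affine functions defining the faces of $Q$, and cutting the charts into orthants; see [20, Chapter 2]. It enters only the analysis of the procedure. We also note, by the substitution $y_i=z_i^{j_i+1}$, that for small $t$

$$\int_I1\{z^{j+\mathbf 1}\le t\}\,z^j\,dz\le Ct(\log1/t)^{d-1},\qquad\mathbf 1=(1,\dots,1).\tag{15}$$

**Theorem 1.** *Let $a$ be analytic on a cube $Q$, and let $0<\gamma<1$. There are constants $C=C(a)$ and $C_\gamma=C_\gamma(a)$ such that the following holds for all sufficiently small $\epsilon$. If $g\in C(Q)$, $\|g-a\|_Q\le\epsilon$ and $b=S_Q(g,\epsilon)$, then the set $B=\{x\in Q:0<|a(x)|\le|b(x)-a(x)|\}$ satisfies*

$$\operatorname{vol}(B)\le C_\gamma\epsilon^\gamma,\tag{16}$$

$$\int_B|a|\,dx\le C\epsilon^2(\log1/\epsilon)^C.\tag{17}$$

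Note that $B$ contains every point at which $a\ne0$ and $ab\le0$.

PROOF. We may assume $a\not\equiv0$. Let $k_i$ be the least $k$ with $a\in\mathcal C_{ik}$, and fix $i_0$ with $i_0/(i_0+1)\ge\gamma$. The finitely many closed sets $\mathcal C_{ik}$ with $i\le i_0$ and $k<k_i$ do not contain $a$. For small $\epsilon$ they miss $\mathcal B_0$, which contains $a$ and has diameter at most $2\epsilon$. By induction on $i\le i_0$, step (6) selects $k_i$, and $a\in\mathcal B_i$. So $a$ and $b$ both lie in $\mathcal C_{i_0k_{i_0}}$. Since $\rho(a,b)=1$ on $B$, (11) gives (16).

To prove (17), fix a chart in (14). Put $\omega=(b-a)\circ\pi$, $T=\pi^{-1}(B)$ and $L=\log1/\epsilon$. By (12) and (16), for every $u$ and every $\gamma<1$,

$$\|\partial^u\omega\|_I\le C_u\epsilon L^{2|u|},\qquad\int_Tz^j\,dz\le C_\gamma\epsilon^\gamma.\tag{18}$$

At interior points of $I$ outside $T$ we have $|\omega|\le Cz^k$. Let $\mu_i=\max(k_i-j_i-1,0)$. We claim that for some $\nu\in(0,1)$,

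$$|\partial^u\omega|\le C\epsilon^{1+\nu}\text{ on the face }z_i=0,\quad\text{whenever }u_i<\mu_i\text{ and }|u|\le|\mu|.\tag{19}$$

Take a small $\tau>0$, put $s=\epsilon^\tau$, and define $r$ by $r^{j_i+1}s^{|j|+d}=\epsilon^{1-2\tau}$. Given $z^0$ on the face, choose a rectangle $\Pi\subset I$ containing $z^0$, with $i$th side $[0,r]$ and other sides of length $s$. Let $\Pi^+$ be the product of the upper halves of its sides. On $\Pi^+$ we have $z^j\ge cr^{j_i}s^{|j|}$. So (18) with $\gamma=1-\tau$ gives

$$\operatorname{vol}(T\cap\Pi^+)\le C\epsilon^\tau rs^d=o(\operatorname{vol}\Pi^+).$$

Hence $|\omega|\le Cr^{k_i}$ on at least half of $\Pi^+$.

For a large fixed $N\ge|\mu|$, the Taylor polynomial of $\omega$ at $z^0$ of degree $N$ differs from $\omega$ on $\Pi$ by at most $C\max(r,s)^{N+1}\le r^{k_i}$. We now use the Remez inequality [3]: a polynomial of degree $N$ that is bounded by 1 on a fixed fraction of a rectangle is bounded on the whole rectangle, by a constant depending only on $N$, $d$ and the fraction. The Taylor polynomial is therefore $O(r^{k_i})$ on $\Pi$. Rescaling $\Pi$ to a unit cube yields

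$$|\partial^u\omega(z^0)|\le Cr^{k_i-u_i}s^{-|u|}\le Cr^{j_i+2}s^{-|\mu|}.$$

The last bound is a constant times a power of $\epsilon$. Its exponent tends to $(j_i+2)/(j_i+1)>1$ as $\tau\to0$, and (19) follows.

Apply Taylor's formula of order $\mu_1$ to $\omega$ in $z_1$ at $0$, then that of order $\mu_2$ to $\partial_1^{\mu_1}\omega$ in $z_2$, and so on. Every term except the final remainder is bounded by (19). Thus

$$|\omega(z)|\le C\epsilon^{1+\nu}+C\epsilon L^{2|\mu|}z^\mu.$$

On $T$ we have $z^k\le C|\omega|\le C\epsilon$. Since $k-\mu\le j+\mathbf 1$, almost every point of $T$ satisfies

$$z^k\le C\epsilon^{1+\nu}\qquad\text{or}\qquad z^{j+\mathbf 1}\le z^{k-\mu}\le C\epsilon L^{2|\mu|}.$$

Points of the first kind contribute $O(\epsilon^2)$ to $\int_Tz^{k+j}dz$, by (18) with $\gamma=1-\nu$. Those of the second kind contribute $O(\epsilon^2L^{2|\mu|+d-1})$, by (15). Summing over the charts proves (17). ∎

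**Corollary 1.1.** *There is a classifier with the following property. Let $Y\in\{-1,1\}$, let $X$ have a density on $Q$ that is bounded above and away from zero, and let $a(x)=E(Y\mid X=x)$ be analytic on $Q$. Then its expected excess risk from $n$ independent pairs is $O(n^{-1}(\log n)^C)$, with constants depending on the distribution.*

PROOF. Let $g$ be the rounded least squares fit on the Legendre polynomials used in Lemma 2. The population Gram matrix has eigenvalues bounded above and below, and the population fit is uniformly within $Ce^{-cN}$ of $a$. Apply Hoeffding's inequality to the entries of the normal equations. It gives $\|g-a\|_Q\le\epsilon=n^{-1/2}(\log n)^p$ with probability $1-O(n^{-1})$, where $p$ depends only on $d$. Classify by the sign of $S_Q(g,\epsilon)$ and use (17). ∎

## 5. Theorems on convergence rates

**Theorem 2.** *Let the loss be arbitrary, and let $G$ be any prior at which (5) holds. For each compact $K\subset D$, the procedure $\delta_n^*$ satisfies*

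$$R_n(G,K)=O\big(\epsilon_n^2(\log1/\epsilon_n)^C\big),$$

*with constants depending on $G$ and $K$. If the Bayes boundary is compact, the same holds for $R_n(G)$.*

PROOF. If $A\equiv0$ there is no regret, so assume otherwise. The conditional regret never exceeds $\int|\ell|\,dG$. By (5) we may therefore work on $\Omega_n$. On this event, positive points have $A>0$ and negative points have $A<0$. Moreover, any fixed point with $A\neq0$ receives its label once $n$ exceeds a nonrandom bound.

Let $i^*\le\infty$ be the least $i$ such that $A$ does not take both signs in any component of $D\setminus K_i$. For each $i<i^*$ there are two points of opposite signs in one component, so $\hat\imath\ne i$ for large $n$. If $i^*=\infty$, it follows that $K\subset K_{\hat\imath}$ for large $n$.

If $i^*<\infty$, as it is when the boundary is compact, then $\hat\imath=i^*$ for large $n$. By analyticity, each component of $D\setminus K_{i^*}$ contains a point with $A\ne0$. So for large $n$ the procedure takes a Bayes action throughout $D\setminus K_{i^*}$.

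In either case the regret to be bounded arises from a fixed finite set of cubes $Q_j$, at points where the sign of $S_{Q_j}(A_{nj},\epsilon_n)$ is used. Since $h$ is bounded on these cubes, (17) completes the proof. ∎

Lemma 2 and Theorem 2 together give the main result.

**Theorem 3.** *Let the loss be an exponential polynomial, and construct $\delta_n^*$ from the estimators of Lemma 2. For every prior $G$ and every compact $K\subset D$,*

$$R_n(G,K)=O\big(n^{-1}(\log n)^C\big),$$

*with constants depending on $G$ and $K$. If the Bayes boundary is compact, the same holds for $R_n(G)$.*

We next identify what the margin condition measures. Let $\mathcal N_n(G)$ be the set of priors $G'\ll G$ with $|dG'/dG-1|\le n^{-1/2}$.

**Theorem 4.** *Let the loss be an exponential polynomial. Suppose that $A\not\equiv0$ has a zero in the cube $K\subset D$, and put $\kappa=\sup\{\gamma:\int_K|\alpha|^{-\gamma}dx<\infty\}$. Then $0<\kappa<\infty$, and for large $n$ every procedure satisfies*

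$$\sup_{G'\in\mathcal N_n(G)}R_n(G',K)\ge c\,n^{-(1+\kappa)/2}.$$

*For the procedure of Theorem 3, this supremum is $O(n^{-(1+\kappa)/2}(\log n)^C)$.*

PROOF. Apply (14) to $A$ on $K$. It shows that $\kappa$ is the least of the ratios $(j_i+1)/k_i$ over all charts. Put $v(t)=\operatorname{vol}\{x\in K:|A(x)|\le t\}$. For small $t$,

$$ct^\kappa\le v(t)\le Ct^\kappa(\log1/t)^{d-1}.\tag{20}$$

The lower bound comes from the slab $z_i\le ct^{1/k_i}$ in a minimizing chart. The upper bound comes from $z^{j+\mathbf 1}\le z^{\kappa k}$ and (15).

Since $A$ has a zero without vanishing identically, $p=G(\ell>0)$ lies in $(0,1)$. Put

$$\zeta=1\{\ell>0\}-p,\qquad dG_t=(1+t\zeta)\,dG.\tag{21}$$

The corresponding function is $A_t=(1-tp)A+tA^*$, where $A^*=\int\ell^+e^{\theta\cdot x-\psi}dG\ge c_1>0$ on $K$. Take $t=\frac12n^{-1/2}$. On the part of $K$ where $|A|\le c_1t/4$, we have $A_t\ge c_1t/2$ and $A_{-t}\le-c_1t/2$. The two marginal densities are $f(1\pm tE[\zeta\mid x])$, so their affinity is at least $1-t^2$. Lemma 6(a) and (20) give the lower bound.

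For the upper bound, let $A'$ correspond to $G'\in\mathcal N_n(G)$. By Lemma 1, $\|A'-A\|_K\le Cn^{-1/2}\le\epsilon_n$ for large $n$. On the event $\Omega_n$ for $G'$, a wrong action at $x\in K$ implies $|A'(x)|\le2\epsilon_n$. Inside $K_{\hat\imath}$ this holds because the correction moves the estimate by at most $\epsilon_n$. Outside $K_{\hat\imath}$ it holds because all positive points receive action 2 and all negative points action 1. Hence

$$R_n(G',K)\le C\epsilon_nv(3\epsilon_n)+Cn^{1-\log n},$$

and (20) applies. ∎

The exponent 1 in Theorem 3 cannot be increased.

**Corollary 4.1.** *Let the loss be an exponential polynomial, and let $A$ take both signs under $G$. For every procedure and every $\beta>1$ there is a prior $G'$, with $dG'/dG$ bounded above and away from zero, at which $R_n(G')$ is not $O(n^{-\beta})$.*

PROOF. Choose a cube in which $A$ takes both signs. So does $A_t$, for the priors (21) with $|t|\le t_0$ and $t_0$ small. A Lipschitz function that takes both signs in a cube has $v(s)\ge cs$ for small $s$. So $\kappa\le1$ at each $G_t$. The two priors used to prove the lower bound at $G_t$ are again of the form $G_{t'}$, with $t'\to t$. Now apply Lemma 6(b) to $\{G_t:|t|\le t_0\}$. ∎

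## 6. Examples with rate within logarithms of $n^{-1}$

In this section the loss is an exponential polynomial and the procedure is that of Theorem 3.

EXAMPLE 1 (One parameter). Here no condition on the boundary is needed.

**Corollary 3.1.** *If $d=1$, then $R_n(G)=O(n^{-1}(\log n)^{C})$, with $C=C(G)$, for every prior with $\int|\ell|\,dG<\infty$.*

PROOF. If $\ell=0$ almost everywhere $[G]$, there is no regret. Otherwise let $t_1,\dots,t_k$ be the finitely many points at which $\ell$ changes sign. The function

$$\prod_i\Big(\frac d{dx}-t_i\Big)A(x)=\int\ell(\theta)\prod_i(\theta-t_i)\,e^{\theta x-\psi(\theta)}dG(\theta)$$

has no zeros, because the integrand has one sign and is not almost everywhere zero. By Rolle's theorem $A$ has at most $k$ zeros, so the boundary is compact. ∎

EXAMPLE 2 (A bounded hypothesis). The following covers the multivariate two-tail loss $\ell=|\theta|^2-c$ for a normal mean, at every prior with full support and finite second moment.

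**Corollary 3.2.** *Let $D=\mathbb R^d$. Suppose that $H=\{\ell\le0\}$ is nonempty, compact, and interior to the convex hull of the support of $G$. Then $R_n(G)=O(n^{-1}(\log n)^{C})$, with $C=C(G)$.*

PROOF. For a unit vector $u$ put $M(u)=\max_H\theta\cdot u$. Some point of the support has $\theta\cdot u>M(u)$. By compactness of the sphere, there are $\eta>0$ and finitely many closed balls of positive prior mass, disjoint from $H$, such that for each $u$ one of them lies in $\{\theta\cdot u\ge M(u)+\eta\}$. Hence

$$A(tu)\ge ce^{t(M(u)+\eta)}-Ce^{tM(u)}>0$$

for large $t$, uniformly in $u$. The boundary is therefore compact. ∎

EXAMPLE 3 (Failure of the margin condition). Let $X\sim N(\theta,I_d)$ and $G=N(0,I_d)$. The posterior is $N(x/2,I_d/2)$. The map $\ell\mapsto E[\ell(\theta)\mid x]$ is triangular with nonzero diagonal on polynomials of degree at most $m$, so it is a bijection. Since $A=\xi E[\ell\mid x]$, every real algebraic hypersurface occurs as a Bayes boundary under this conjugate prior.

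For $d=1$ and $E[\ell\mid x]=x^m$, we have $\kappa=1/m$ on $[-1,1]$. Already for the two-tail loss $\theta^2-\frac12$, no procedure is faster than $n^{-3/4}$ uniformly near $G$. Nevertheless $\delta_n^*$ has rate $n^{-1}$, up to logarithms, at $G$ and at every other fixed prior.

## 7. Unbounded boundaries and moment conditions

Let $X\sim N(\theta,I_d)$, so that $h$ is the standard normal density and $\psi=|\theta|^2/2$. Let $\mathcal G_0$ be the class of priors with bounded support, and $\mathcal G_1$ the class with all moments finite. Call $\beta$ *attainable* on a class if some procedure has $R_n(G)=O(n^{-\beta})$ at each of its members.

**Theorem 5.** *In the normal family, let $\ell$ be a polynomial of degree $m\ge1$.*

(a) *Every $\beta<(m+1)/(2m)$ is attainable on $\mathcal G_0$, and every $\beta<\frac12$ is attainable on $\mathcal G_1$.*

(b) *Let $d\ge2$, and let $\ell$ be a polynomial in $\theta_1$ alone with $m$ distinct real zeros. Then no $\beta>(m+1)/(2m)$ is attainable on $\mathcal G_0$, and no $\beta>\frac12$ is attainable on $\mathcal G_1$.*

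PROOF OF (a). We use the method of [10] and verify its integral condition. We have $\alpha=h\,\ell(\partial)(f/h)=\sum_{|u|\le m}p_u\partial^uf$, with polynomials $p_u$ of degree at most $m$. Obtain $\alpha_n$ by replacing $f$ with a kernel estimate of bandwidth $n^{-1/(2r)}$. The kernel is smooth, is supported in the unit ball, and has vanishing moments of orders $1,\dots,r-1$. The usual bounds on bias and variance give

$$E(\alpha_n-\alpha)^2\le Cn^{-1+(d+2m)/(2r)}w(x),\qquad w(x)=(1+|x|)^{2m}\max_{|u|\le m+r}\sup_{|y-x|\le1}|\partial^uf(y)|.$$

For $0\le\gamma<1$, Markov's inequality shows that the rule based on the sign of $\alpha_n$ has regret at most

$$C\,n^{-\frac{1+\gamma}2\left(1-\frac{d+2m}{2r}\right)}\int_{\alpha\ne0}|\alpha|^{-\gamma}w^{(1+\gamma)/2}dx.\tag{22}$$

Here $r$ may be as large as we please. On $\mathcal G_1$ the function $w$ decreases faster than any power, and we take $\gamma=0$.

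Now let $G\in\mathcal G_0$, with $\ell$ not almost everywhere zero. Put $M_x=e^{1+|x|}$. Then $w\le M_x^Ch$, and the derivatives of $A$ of order at most $m+1$ are bounded by $M_x^C$. Moreover,

$$\ell(\partial)A(x)=\int\ell^2e^{\theta\cdot x-\psi}dG\ge M_x^{-C}.\tag{23}$$

By polarization, some directional derivative of $A$ of some order $0\le k\le m$ has modulus at least $M_x^{-C}$ at $x$. With a larger $C$, this remains true on a ball of radius $M_x^{-C}$ about $x$.

If $k\ge1$ and $|g^{(k)}|\ge\lambda$ on an interval, then $\{|g|\le t\}$ has measure at most $C_k(t/\lambda)^{1/k}$ there [4]. Apply this along parallel chords of the ball; the case $k=0$ is immediate. Covering a unit cube at $x$ by $M_x^C$ such balls, we find that $\{|A|\le t\}$ has volume at most $M_x^Ct^{1/m}$ in that cube.

For $\gamma<1/m$, the integral of $|A|^{-\gamma}$ over the cube is therefore $O(M_x^C)$. The cube contributes $O(M_x^Ch(x)^{(1-\gamma)/2})$ to the integral in (22), and these contributions are summable. This proves (a).

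PROOF OF (b) FOR $\mathcal G_0$. All priors below have $\theta_3=\dots=\theta_d=0$, and we omit those coordinates. Choose $t_0<\dots<t_m$ with one zero of $\ell$ strictly between each consecutive pair. Let $\nu$ give $t_k$ the mass $|\ell(t_k)\prod_{l\ne k}(t_k-t_l)|^{-1}$. Up to sign, $\int\ell q\,d\nu$ is the $m$th divided difference of $q$. It therefore vanishes for polynomials $q$ of degree less than $m$.

We apply Lemma 6(b) to the priors on $\{t_0,\dots,t_m\}\times[0,1]$, with the weak topology. Choose $N$ with $1+1/m+1/N<2\beta$. Any nonempty open set $U$ contains a prior $G_0$ carried by $\{\theta_2\le1-2\eta\}$, for some $\eta>0$. Let $\mu$ be the product of $\nu$ and Lebesgue measure on $[1-\eta,1]$. The functions

$$g_{ij}=\ell(\theta_1)\theta_1^i\theta_2^j\qquad(0\le i<m,\ 0\le j<N)$$

are linearly independent in $L^2(\mu)$ and have $\mu$-integral zero. Let $\phi_R$ be the member of their span for which

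$$\int g_{ij}\phi_R\,d\mu=-e^{-R(1-3\eta/2)}\int g_{ij}e^{R\theta_2-\psi}dG_0\qquad\text{for all }i,j.$$

The right side is $O(e^{-R\eta/2})$, so $\phi_R\to0$ uniformly as $R\to\infty$. For large $R$ the measure

$$dG_0+e^{R(1-3\eta/2)-R\theta_2+\psi}(1+\phi_R)\,d\mu$$

is positive, and its second term has mass $O(e^{-R\eta/2})$. Fix $R$ so large that its normalization $G$ lies in $U$.

By construction, $\partial_1^i\partial_2^jA(0,R)=0$ for all $i<m$ and $j<N$. Hence $|A(x)|\le C(|x_1|^m+|x_2-R|^N)$ near $(0,R)$, while $A\not\equiv0$ by (23). On a small cube about this point, (20) gives $\kappa\le1/m+1/N$. Since $\mathcal N_n(G)\subset U$ for large $n$, Theorem 4 shows that $n^\beta\sup_UR_n\to\infty$, as Lemma 6(b) requires.

PROOF OF (b) FOR $\mathcal G_1$. We apply Lemma 6(b) to the weakly compact set of priors with $\int e^{|\theta|}dG\le2$. Any nonempty open subset $U$ contains a prior $G_0$ of bounded support with $\int e^{|\theta|}dG_0<2$. Let $\tau$ be a zero of $\ell$, and put $p=e^{-2R}$ and $t=\exp(-R^{3/2})$. Form two priors by adding to $(1-p)G_0$ an atom of mass $p$, at $(\tau+t,R)$ or at $(\tau-t,R)$. Both lie in $U$ for large $R$.

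Their marginal densities have affinity at least $1-p+pe^{-t^2/2}\ge1-pt^2/2$. On the unit ball about $(\tau,R)$, the atoms contribute to $\alpha$ amounts of opposite signs and of modulus at least $cpt$. The contribution of $G_0$ there is $O(e^{-R^2/3})=o(pt)$. With $n=\lfloor1/(pt^2)\rfloor$, Lemma 6(a) gives

$$\sup_UR_n\ge cpt=n^{-1/2-o(1)}\qquad(R\to\infty).$$

For $\beta>\frac12$, this is the hypothesis of Lemma 6(b). ∎

## 8. Concluding remarks

The integral conditions of [10] control two things at once: the flatness of $\alpha$ at its zeros, and the behavior of the tails. For a fixed prior, Theorem 3 shows that flatness on a compact set costs at most logarithmic factors. For one parameter the tails cost no more than that, by Corollary 3.1. For two or more parameters they can lower the exponent to $\frac12$, even under linear loss and at a prior with an exponential moment.

The gain at singular priors resembles superefficiency, but it is obtained at all priors simultaneously. By Theorem 4 it costs at most logarithmic factors in the local minimax sense.

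Two limitations remain. The correction $S_Q$ is defined by a search through countably many infinite-dimensional sets, and we do not give an efficient algorithm for it. The power of the logarithm in Theorem 3 is bounded through a resolution of the Bayes boundary, and we do not know whether it can be made independent of the prior.

## References

[1] AUDIBERT, J.-Y. and TSYBAKOV, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35** 608–633.

[2] BOUSQUET, O., HANNEKE, S., MORAN, S., VAN HANDEL, R. and YEHUDAYOFF, A. (2021). A theory of universal learning. *Proc. 53rd ACM Symp. Theory of Computing* 532–541.

[3] BRUDNYI, YU. A. and GANZBURG, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* **7** 345–356.

[4] CARBERY, A., CHRIST, M. and WRIGHT, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* **12** 981–1015.

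[5] CHEN, J., LEI, L., SUDIJONO, T., SUN, L. and XIE, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

[6] COVER, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* **1** 862–871.

[7] GUPTA, S. S. and LI, J. (2005). On empirical Bayes procedures for selecting good populations in a positive exponential family. *J. Statist. Plann. Inference* **129** 3–18.

[8] HANNEKE, S. and MORAN, S. (2026). A theory of universal agnostic learning. arXiv:2601.20961.

[9] HIRONAKA, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. *Ann. of Math.* **79** 109–326.

[10] JOHNS, M. V., JR. and VAN RYZIN, J. (1972). Convergence rates for empirical Bayes two-action problems II. Continuous case. *Ann. Math. Statist.* **43** 934–947.

[11] KAHAN, W. (1972). Conserving confluence curbs ill-condition. Technical report, Computer Science, Univ. California, Berkeley.

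[12] KARUNAMUNI, R. J. and YANG, H. (1995). On convergence rates of monotone empirical Bayes tests for the continuous one-parameter exponential family. *Statist. Decisions* **13** 181–192.

[13] LIANG, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* **28** 648–655.

[14] PARUSIŃSKI, A. and PĂUNESCU, L. (2017). Arc-wise analytic stratification, Whitney fibering conjecture and Zariski equisingularity. *Adv. Math.* **309** 254–305.

[15] PENSKY, M. (2003). Rates of convergence of empirical Bayes tests for a normal mean. *J. Statist. Plann. Inference* **111** 181–196.

[16] SAMUEL, E. (1963). An empirical Bayes approach to the testing of certain parametric hypotheses. *Ann. Math. Statist.* **34** 1370–1385.

[17] SINGH, R. S. and WEI, L. (2000). Nonparametric empirical Bayes procedures, asymptotic optimality and rates of convergence for two-tail tests in exponential family. *J. Nonparametr. Statist.* **12** 475–501.

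[18] STIJNEN, T. (1985). On the asymptotic behaviour of empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **13** 403–412.

[19] VAN HOUWELINGEN, J. C. (1976). Monotone empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **4** 981–989.

[20] WATANABE, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge Univ. Press.

[21] ZENG, Z. (2005). Computing multiple roots of inexact polynomials. *Math. Comp.* **74** 869–903.
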